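# Pseudorandom functions and learnability with advice: nearly tight bounds for relativizing proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution of Boolean functions is pseudorandom if no efficient algorithm can tell its members from a random function. Oliveira and Santhanam showed that if no distribution over small circuits is pseudorandom, then small circuits can be learned with advice. Binnendyk removed the advice by assuming that distinguishers can be constructed from sampled truth tables. We determine how much advice a relativizing proof needs without this assumption.

Suppose that one polynomial-time algorithm distinguishes each distribution over circuits of size $s$ from random with advantage $\varepsilon\ge 1/poly(s)$, given $a\le poly(s)$ bits of advice about the distribution. If $a=O(\log s)$, one distinguisher handles all the circuits with no advice. If $a=\omega(\log s)$, then under mild regularity conditions such a distinguisher needs
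$$sa+\min\{s^2,\ sa/\varepsilon\}$$
bits, up to polylogarithmic factors. This much always suffices, and relative to an oracle it is necessary for infinitely many $s$. The same bounds hold for learning with membership queries under the uniform distribution, up to a factor polynomial in the number of inputs.

We also give an oracle relative to which distinguishers can be constructed from one sampled *circuit*, yet efficient learners need $\Omega(s^2)$ bits of advice for infinitely many $s$.

## 1 Introduction

We want to know how much non-uniformity is inherent in the dichotomy between learning and pseudorandomness.

Oliveira and Santhanam [1] assume that each distribution over circuits of size $s$ has its own distinguisher. The small-support minmax theorem [4, 5] merges these into one universal distinguisher, and the black-box generator of [3] turns that into a learner. If each distinguisher has advantage $\varepsilon$ and takes $a$ bits of advice, the merged one takes $O(sa/\varepsilon^2)$ bits.

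Binnendyk [2] points to the minmax step as a source of non-uniformity and asks when the advice can be avoided. Using the uniform minmax theorem [6], he obtains a uniform learner from a stronger assumption: one algorithm constructs a distinguisher for any distribution from samples of it. His proof supplies the samples as truth tables. Both of these arguments relativize.

There are two natural ways to weaken his assumption. The constructor might be given a short hint about the distribution. Or it might be given the sampled circuits, as a cryptanalyst who can run the key generator would be. We show that no relativizing proof gets a uniform learner from sampled circuits or from hints of superlogarithmic length. We also determine the advice that is needed. Let
$$\Phi(s)=s\,a(s)+\min\{s^2,\ s\,a(s)/\varepsilon(s)\},$$
where $a$ and $\varepsilon$ are regular in the sense of Section 2.

- **Upper bound (Theorem 4).** Hints of $a$ bits give a polynomial-time universal distinguisher with $\Phi(s)\cdot polylog(s)$ bits of advice. The cost of a small advantage therefore stops growing once it reaches about $s^2$.
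- **Lower bound (Theorem 10).** Suppose $a=\omega(\log s)$, and either $a\le s$, or $a/s$ is nondecreasing and at least 1. Relative to an oracle, $\Omega(\Phi(s))$ bits are necessary for infinitely many $s$, even with time $2^{c\min\{a,s\}}$ for a constant $c>0$.
- **Circuits as samples (Theorem 11).** Relative to an oracle, one sampled circuit suffices to construct a distinguisher, yet universal distinguishers running in time $2^{cs}$ need $\Omega(s^2)$ bits for infinitely many $s$. This is optimal up to a constant factor.

For example, take $\varepsilon=1/s$. Hints of $O(\log s)$ bits cost nothing, since they can all be tried. Hints of $\log^2 s$ bits can already force $\Omega(s^2)$ bits of advice, far more than the description of the target. Corollary 12 transfers these bounds to learners.

The closest earlier barriers are due to Xiao [7] and to Ren and Santhanam [8]. They give oracles without auxiliary-input one-way functions in which, respectively, learning is hard and natural proofs do not exist. There an attack may be larger than the sampler that it attacks, so the hypothesis of [1] need not hold. In our worlds it does hold, learners with polynomial advice exist, and the question is the length of that advice.

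The term $s^2$ comes from tournaments, as in Ko's quadratic advice bound for P-selective sets [9]. Thakur [10] used random tournaments for a relativized advice lower bound in that setting, and Ben Daniel [11] recently proved quadratic lower bounds for tournaments given as oracles. We borrow this use of tournaments. The new difficulty is that our attacks must succeed on *all* small oracle circuits, including circuits that call the attacks, while leaking no other information. Section 4 builds an oracle that does this.

### 1.1 Organization of the paper

Section 2 fixes definitions. Section 3 proves the upper bound. Section 4 constructs one stage of the oracle. Section 5 proves the lower bounds and their consequences. The proofs of two combinatorial lemmas are in the appendix.

## 2 Basics - definitions, notation and known results

### 2.1 Circuits

Logarithms are in base 2. When an oracle is present, all algorithms, target circuits and hypotheses may query it.

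**Size:** The size of a circuit is the bit length of its description. A description lists the gates in order. It names each incoming wire as a constant, an input variable, or a distance back to an earlier gate. Constants have the shortest names, and numbers are written in self-delimiting binary. This measure is within a logarithmic factor of the number of wires.

Let $C_n[s]$ be the set of $n$-input functions with circuits of size at most $s$. We use the following facts.

- There are fewer than $2^{s+1}$ such circuits, and each makes oracle queries of total length at most $s$.
- Fixing inputs does not increase size.
- The XOR of $r$ circuits of size $s$ has size $O(rs)$.
- An oracle gate with $m$ constant inputs and $n$ variable inputs has size $O(m+n\log n)$.

### 2.2 Attacks, universal distinguishers and learners

Algorithms are randomized and receive $1^n$ and $1^s$. Distinguishers and learners have query access to a target function.

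**Regular parameters:** We call $a(s)\ge1$ and $0<\varepsilon(s)\le1/4$ regular if $a$ and $1/\varepsilon$ are nondecreasing, are computable in time $poly(s)$, and grow by at most a constant factor when $s$ doubles. Both are then at most $poly(s)$. We assume regularity throughout.

**Attack:** An $(a,\varepsilon)$-attack is a polynomial-time algorithm $B$ with the following property, for some constant $c$. For all large $s$, all $n$ with $c\log s\le n\le s$, and every distribution $D$ over $C_n[s]$, there is a string $\alpha$ of at most $a(s)$ bits such that
$$\Pr_{f\sim D}[B^f(\alpha)=1]-\Pr_g[B^g(\alpha)=1]\ge\varepsilon(s).$$
Here $g$ is a uniformly random function. We call $\alpha$ a *hint*.

**Universal distinguisher:** An algorithm is a universal distinguisher for $C_n[s]$ with advantage $\eta$ if its acceptance probability on every $f\in C_n[s]$ exceeds that on a random function by at least $\eta$. Its advice may depend on $n$, $s$ and the oracle, but not on $f$.

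**Learner:** A learner uses membership queries. For every $f\in C_n[s]$, with probability at least $9/10$ it outputs a circuit with error at most $1/10$ under the uniform distribution.

### 2.3 Black-box generator

We use the following result only to pass from distinguishers to learners.

**Theorem 1 - Black-box generator ([3]; see also [1]):** Let $\ell\le n$. Each $n$-input function $f$ has an associated distribution of $\ell$-input functions $g_z$, each computed by a circuit of size $poly(n)$ with $f$-gates. There is a uniform randomized algorithm with the following guarantee. Given queries to $f$ and a circuit $\Delta$ that distinguishes the truth table of $g_z$ from random with advantage $1/4$, it outputs a circuit with error at most $1/n$ for $f$, with probability at least $1-1/n$. It runs in time $poly(n,2^\ell,|\Delta|)$ and uses $\Delta$ as a black box.

## 3 Attacks imply universal distinguishers: upper bound

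This section holds relative to every oracle, and in particular with no oracle.

### 3.1 An attack implies a check with small error

**Lemma 2 - Checks:** Suppose an $(a,\varepsilon)$-attack exists. There are a polynomial-time algorithm Check and a constant $c'$ such that, for large $s$ and $c'\log s\le n\le s$:

1. For each hint $\alpha$, Check$(\alpha)$ accepts a random function with probability at most $2^{-s}$.
2. For each distribution $D$ over $C_n[s]$, some hint catches at least an $\varepsilon/2$ fraction of $D$.

Here $\alpha$ *catches* $f$ if Check$(\alpha)$ accepts $f$ with probability at least $1-2^{-s}$.

**Proof:** Let $R$ be the least power of two with $R\ge32s/\varepsilon^2$. Split the target into $R$ subfunctions by fixing its first $\log R$ inputs. Run $B(\alpha)$ on each of them, and on $R$ independent simulated random functions. Accept if the first acceptance frequency exceeds the second by at least $\varepsilon/4$.

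For a random target, the difference is an average of $R$ independent mean-zero variables in $[-1,1]$. Hoeffding's inequality gives (1).

For (2), choose $\alpha$ for the distribution of a random subfunction of $f\sim D$. Averaged over $f$, the expected difference is at least $\varepsilon$. It is therefore at least $\varepsilon/2$ for an $\varepsilon/2$ fraction of $D$. By Hoeffding's inequality these functions are caught. ∎

### 3.2 Checks imply a universal distinguisher

One hint may catch only a small fraction of a set of functions. To catch a constant fraction, we XOR the target with helper functions stored in the advice. The next lemma, proved in Section 6.1, shows that few helpers are needed.

**Lemma 3 - Helpers:** Let $U$ be a finite set, let $r\ge2$, and let $\Gamma\subseteq U^r$ have density $\delta>2^{-r}$. There are an index $i$ and lists $Y_j$ for $j\ne i$, each with $r$ entries from $U$, such that at least a $1/24$ fraction of $f\in U$ have the following property. The tuple with $f$ in position $i$, and an independent random entry of $Y_j$ in each other position $j$, lies in $\Gamma$ with probability at least $\delta/2$.

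**Theorem 4 - Upper bound:** Suppose an $(a,\varepsilon)$-attack exists. For some constant $c''$, all large $s$ and $c''\log s\le n\le s$, the class $C_n[s]$ has a polynomial-time universal distinguisher with advantage $1-2^{-\Omega(s)}$ and advice length
$$O\Big(\min\big\{s\,a(s)/\varepsilon(s),\ \ s\,a(\lceil s\log s\rceil)+s^2\log^2s\big\}\Big)\le\Phi(s)\cdot polylog(s).$$
If $a(s)=O(\log s)$, no advice is needed.

**Proof:** Apply Lemma 2 repeatedly to the uniform distribution on the functions not yet caught. After $O(s/\varepsilon)$ steps none remain. The distinguisher stores the resulting hints and accepts if any of their checks accepts. This gives the first bound. If $a=O(\log s)$, it can run all possible checks instead.

For the second bound, fix an integer $d$ with $\varepsilon(s^2)\ge s^{-d}$ for large $s$, and let $r=\lceil d\log s\rceil+2$. An XOR of $r$ members of $C_n[s]$ has size at most $s'=O(s\log s)$, where $s\le s'\le s^2$.

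Let $U\subseteq C_n[s]$ be the set of functions not yet covered. Apply Lemma 2 at size $s'$ to the XOR of $r$ independent uniform members of $U$. It gives a hint $\alpha$ for which the set $\Gamma$ of tuples whose XOR is caught has density at least $s^{-d}/2>2^{-r}$.

Store $\alpha$ and circuits for the lists of Lemma 3. This record has $a(s')+O(r^2s)$ bits. Declare the functions with the property in Lemma 3 covered. They form at least a $1/24$ fraction of $U$, so $O(s)$ records cover the whole class.

For each record, the distinguisher repeats the following $s^{d+2}$ times. It picks one entry from each list, XORs these with the target, and runs Check$(\alpha)$ on the result. It accepts if any check accepts.

For a covered target, each repetition produces a caught function with probability at least $s^{-d}/4$. So the target is accepted with probability $1-2^{-\Omega(s)}$. A random target remains random after each XOR, so it is accepted with probability at most $poly(s)2^{-s}$.

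Finally, regularity gives $a(s')=O(a(\lceil s\log s\rceil))\le a(s)\cdot polylog(s)$. ∎

## 4 An oracle that traces truth tables to their sources

From now on, assume that $a(s)=\omega(\log s)$ and that one of the following holds.

- **Short hints:** $a(s)\le s$ for all $s$.
- **Long hints:** $a(s)/s$ is nondecreasing and at least 1.

The oracle is built in stages. This section describes one stage, whose *scale* $\sigma$ is a sufficiently large power of two. All earlier stages are already fixed.

### 4.1 Set up

**Items:** Let $E=\{0,1\}^{3\sigma}$. Each item $e\in E$ has a password $\kappa_e\in\{0,1\}^{16\sigma}$ and a function $f_e:\{0,1\}^\sigma\to\{0,1\}$. Write $X_e=(\kappa_e,f_e)$ and $X_H=(X_e)_{e\in H}$.

**Keys:** There is also a finite set of keys. Each key has a name and a password. We write $w$ for the tuple of key passwords. All passwords and all functions $f_e$ are independent and uniformly random.

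**Levels:** The levels are the powers of two $t$ with $\sigma\le t\le2^{\sigma/2}$. A set $K\subseteq E$ is *$t$-small* if $|K|\le2t/\sigma$.

**Access rule:** An access rule specifies the keys and their password lengths. It also says which sets $K\subseteq E$ are *seen* by each key, and which are seen by each set $G$ of items. The rule is fixed before the passwords and functions are drawn.

**Hidden items:** Let $H$ be a set of items and $P$ a set of keys. An item $e\notin H$ is *hidden* from $(H,P)$ if no key in $P$ and no subset of $H$ sees any $K$ with $e\in K\subseteq H\cup\{e\}$.

Let $\lambda=\lfloor a(\sigma/2)/2\rfloor$. We fix the rule given by the next lemma, which is proved in Section 6.2.

**Lemma 5 - Access rules:** There are an access rule and a number $u=\Theta(\Phi(\sigma))$ such that:

1. Key passwords have at least $\lambda$ bits. For each level $t$, at most $t^2$ keys have passwords of at most $t$ bits.
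2. Each level $t$ has a nonempty collection of keys such that every $t$-small set is seen by at least a $2\varepsilon(t/2)$ fraction of them. The name and password of each of these keys together fit in $a(t/2)$ bits.
3. If $|H|\le u/\sigma$ and the passwords of $P$ have total length at most $u$, then at least $2^{\sigma-2}$ items are hidden from $(H,P)$.
4. For short hints, there is a tournament on $E$ such that $G$ sees $K$ unless some member of $K$ beats every member of $G$.

### 4.2 Lists and queries

For each level $t$ and each $t$-small $K$, we will define a list $\Lambda_t(K)\subseteq\{0,1\}^{t^4}$. It will be a function of $X_K$ alone.

**Source:** A $t$-small set $K$ is a *source* of $y$ at level $t$ if $y\in\Lambda_t(K)$ and $y\notin\Lambda_t(K')$ for every $K'\subsetneq K$.

For $H\subseteq E$, the oracle $O[H,w]$ behaves as if only the items in $H$ exist. A *credential* is either a pair (key, string) or a list of pairs (item, string). A key credential stands for that key if its password is correct, and otherwise sees nothing. A list stands for the set of items in $H$ that appear in it with their correct passwords.

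The oracle answers two kinds of query.

- $\mathrm{Eval}(e,v,x)$ returns $f_e(x)$ if $e\in H$ and $v=\kappa_e$. Otherwise it returns 0.
- $\mathrm{Test}(t,y,\text{credential})$, where $|y|=t^4$, finds the first $K\subseteq H$ that is a source of $y$ at level $t$ and is seen by the credential. It returns the members of $K$ with their passwords, or $\bot$ if there is no such $K$. Here "first" refers to one fixed order on subsets of $E$.

On queries of earlier stages, $O[H,w]$ gives the answers already fixed. Elsewhere it is 0.

To make the oracle Boolean, a query also names one bit of the answer. An answer to Test has $O(t)$ bits, and its first bit says whether it differs from $\bot$. The bits of each field appear literally in the query, with constant-factor overhead.

**The lists:** We define the lists by increasing $t$, and within a level by decreasing $|K|$. A string $y$ belongs to $\Lambda_t(K)$ if either of the following holds.

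- **(L1)** For some assignment $w'$ of key passwords, $y$ is the truth table of a circuit of size at most $t$, with $4\log t$ inputs, relative to $O[K,w']$.
- **(L2)** For some $t$-small $K'\supsetneq K$,
$$\Pr[y\in\Lambda_t(K')\mid X_K]\ge2^{-12\sigma|K'|}.$$

The definition is not circular, since a circuit of size $t$ can query only levels $t'$ with $t'^4\le t$. By induction, $\Lambda_t(K)$ depends only on $X_K$. In particular it does not depend on $w$. So an answer of $O[H,w]$ depends on $w$ only through whether the key password in the query is correct.

We write $O[H]=O[H,w]$ and $O=O[E]$.

**Support:** The support of a query to $O$ is the set of items that appear with their correct passwords in the query or in its full answer. The definitions give:

> (S) If the support of a query is contained in $H$, then $O[H]$ and $O$ answer it in the same way.

Indeed, the credential has the same meaning in both oracles. If $O$ returns $K$, then $K\subseteq H$ and $K$ is still first. If $O$ returns $\bot$, so does $O[H]$. The case of Eval is immediate.

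### 4.3 Few strings have sources

**Lemma 6 - Sparseness:** For every value of $X_E$, at most a $2^{-t}$ fraction of the strings of length $t^4$ have a source at level $t$.

**Proof:** Only key passwords of at most $t$ bits matter in (L1). By Lemma 5(1), rule (L1) contributes at most $2^{t+1+t^3}$ strings to a list.

There are at most $2^{8t}$ $t$-small sets, and the threshold in (L2) is at least $2^{-24t}$. If $\Lambda_t(K')$ always has at most $N$ members, then at most $2^{24t}N$ strings meet the threshold for $K'$. Decreasing $|K|$ by one therefore multiplies our bound on the list size by at most $2^{33t}$.

There are at most $t$ such steps. All the lists together thus have at most
$$2^{t+1+t^3+33t^2+8t}\le2^{t^4-t}$$
members. ∎

### 4.4 Bounded procedures use few items

Rule (L2) ensures that a string whose source contains an unknown item is hard to guess. The next lemma makes this precise for many procedures at once.

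**Lemma 7 - Few items:** Fix $w$ and $N$ deterministic oracle procedures. A procedure may *own* one fixed item $e$, in which case it is given $f_e$. Suppose each procedure always makes queries of total length at most $Q$, where $Q\le2^\sigma$ and $NQ\le2^{4\sigma}$. Let $m\ge1$ be an integer.

Except with probability $2^{-3\sigma m}$ over $X_E$, there is a set $H$ with $|H|<2m$ such that the following holds. When any of the procedures is run with $O$, the supports of its queries lie in $H$ together with its own item, if it has one.

**Proof:** Start with $H=\emptyset$. While some procedure violates the conclusion, take the first such procedure and its first violating query. Let $H'$ be $H$ together with the procedure's own item. By (S), the procedure makes the same query at the same position when it is run with $O[H']$.

If the query contains the correct password of some $e\notin H'$, let $K=\{e\}$ for the first such $e$. Otherwise let $K$ be the source in the answer. In both cases $K\not\subseteq H'$. Replace $H$ by $H'\cup K$, and label this step by the triple (procedure, position, $K$).

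Now fix a possible sequence of labels. It determines $H'$ and $K$ at each step. For a given step, consider the query at the labelled position in the run with $O[H']$. This query is a function of $X_{H'}$. For the sequence to occur, one of two events must hold at this step:

- $K=\{e\}$ and the query contains $\kappa_e$.
- The query is a Test of some $y$ at some level $t$, and $K$ is a source of $y$.

These events are determined by $X_{H'\cup K}$. Hence the events of all earlier steps are determined by $X_{H'}$.

Condition on $X_{H'}$. The first event has probability at most $2^{\sigma}2^{-16\sigma}$. The second requires $K$ to be $t$-small and $y\notin\Lambda_t(K\cap H')$, since $K\cap H'\subsetneq K$. By (L2) and the independence of the items, it then has probability less than $2^{-12\sigma|K|}$. So the step has conditional probability at most $2\cdot2^{-12\sigma|K|}$.

There are at most $2^{4\sigma}2^{3\sigma d}\le2^{7\sigma d}$ labels with $|K|=d$. The sequences whose sets have sizes $d_1,\dots,d_j$, with sum $d$, therefore have total probability at most $2^{-4\sigma d}$. There are $2^{d-1}$ ways to write $d$ as such a sum. So the sum of the sizes reaches $m$ with probability at most
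$$\sum_{d\ge m}2^{d-1}2^{-4\sigma d}\le2^{-3\sigma m}.$$
Otherwise the process stops with $|H|<2m$, since each step adds at most $|K|+1\le2|K|$ items. ∎

### 4.5 Small circuits have sources

For a circuit $C$, let $supp(C)$ be the union of the supports of its queries, over all its inputs.

**Lemma 8 - Sources exist:** With probability $1-o(1)$, the following holds for every level $t$ and every circuit $C$ of size at most $t$ with $4\log t$ inputs. The truth table of $C^O$ has a source at level $t$ contained in $supp(C)$.

**Proof:** Apply Lemma 7 to the $t^4$ evaluations of $C$, with $Q=t$, $m=t/\sigma$ and no owned items. Except with probability $2^{-3t}$, the set $supp(C)$ is $t$-small. The total failure probability over all circuits and levels is at most $\sum_{t\ge\sigma}2^{t+1-3t}=o(1)$.

By (S), $C$ has the same truth table $y$ relative to $O[supp(C)]$. Thus $y\in\Lambda_t(supp(C))$ by (L1). Any minimal $K\subseteq supp(C)$ with $y\in\Lambda_t(K)$ is a source. ∎

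## 5 Attacks do not imply uniform learnability: lower bound

### 5.1 A fixed advice string almost never works

We continue with one stage. Let
$$\theta=\min\{\lambda,\sigma\},\qquad T=\lfloor2^{\theta/30}\rfloor,\qquad R=T^3.$$
Since $a=\omega(\log s)$, the number $T$ is superpolynomial in $\sigma$. Also $u\le poly(\sigma)$ and $u/\sigma\to\infty$.

For $n\le\sigma$, we regard $f_e$ as an $n$-input target by setting its other inputs to 0.

**Lemma 9 - Fixed advice:** Fix $n\le\sigma$ and an algorithm $A$ with its input and advice, stopped after $T$ steps. Say that $A$ *wins* if, with oracle $O$, its acceptance probability on every $f_e$ exceeds that on a random function by at least $1/T$. Then $A$ wins with probability at most $2^{2-u/10}$ over $X_E$ and $w$.

**Proof:**

*Step 1: fix the coins.* Draw $R$ independent coin strings for $A$ and $R$ independent random targets $g_1,\dots,g_R$. Let $V^{O'}(g)$ be the fraction of the coin strings on which $A$ accepts $g$ with oracle $O'$.

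Fix $X_E$ and $w$ for which $A$ wins. By Hoeffding's inequality, each of the following estimates is accurate to within $1/(6T)$, except with probability $2\exp(-T/18)$:

- $V^O(f_e)$, as an estimate of the acceptance probability on $f_e$;
- $\mathbb E_gV^O(g)$, as an estimate of the acceptance probability on a random function;
- $\frac1R\sum_iV^O(g_i)$, as an estimate of $\mathbb E_gV^O(g)$.

There are $2^{3\sigma}+2$ estimates. So with probability at least $1/2$,
$$V^O(f_e)\ge\frac1R\sum_iV^O(g_i)+\frac1{2T}\quad\text{for all }e.\tag{1}$$
It suffices to show that (1) has probability at most $2^{1-u/10}$ over all the random choices.

*Step 2: pass to few items.* Fix $w$, the coin strings and the $g_i$. Apply Lemma 7 to the procedures $V(f_e)$, where $V(f_e)$ owns $e$, and the procedures $V(g_i)$, which own nothing. Here $N=2^{3\sigma}+R$ and $Q=T^4$. Take $m=\lfloor u/(28\sigma)\rfloor$.

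The lemma fails with probability at most $2^{-u/10}$. If it does not fail and (1) holds, then (S) gives a set $H$ with $|H|<2m$ such that
$$V^{O[H\cup\{e\}]}(f_e)\ge\frac1R\sum_iV^{O[H]}(g_i)+\frac1{2T}\quad\text{for all }e.\tag{2}$$

There are at most $2^{7\sigma m}\le2^{u/4}$ possible sets $H$. We will show that for each fixed $H$, event (2) has unconditional probability at most $2^{2-u/2}$. A union bound then finishes the proof.

*Step 3: choose hidden targets.* Fix $H$, the value of $X_H$ and the coin strings. We run $R$ rounds, during which keys and items become *marked*. Let $P$ be the current set of marked keys. Round $i$ is as follows.

1. Choose the first item $e_i$ that is hidden from $(H,P)$, unmarked, and not chosen before.
2. Compute $v_i=V^{O[H]}(f_{e_i})$.
3. Mark every key, and every item outside $H$, that appeared in a query with its correct password.

Say that the process *overflows* if the marked passwords have total length more than $u$. Until then, $e_i$ exists by Lemma 5(3), since $2^{\sigma-2}>R+u$. After an overflow, simply choose the first unused item outside $H$.

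*Step 4: overflow is unlikely.* Condition on all the functions $f_e$. The process now learns about the key passwords, and the passwords of items outside $H$, only by testing guesses for equality. It makes at most $T^7\le2^{\theta/4}$ guesses.

Let $J$ be the set of positions at which a password is guessed correctly for the first time. The set $J$ determines the whole run, because a guess outside $J$ is correct exactly when it repeats an earlier correct guess. In particular, $J$ determines the marked passwords and their values.

If these have total length $b$, then $J$ occurs with probability at most $2^{-b}$. We always have $b\ge\theta|J|$, and an overflow means $b>u$. Hence
$$\Pr[\text{overflow}]\le\sum_J2^{-u/2-\theta|J|/2}\le2^{-u/2}\big(1+2^{-\theta/2}\big)^{T^7}\le2^{1-u/2}.$$

*Step 5: the chosen targets look random.* Condition instead on all passwords. The oracle $O[H]$ is now fixed. Each $e_i$ is a new item outside $H$, determined by the earlier rounds. So the $f_{e_i}$ are independent uniform functions, and they are independent of the $g_i$. By Hoeffding's inequality, except with probability $\exp(-T/32)$,
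$$\frac1R\sum_iv_i\le\frac1R\sum_iV^{O[H]}(g_i)+\frac1{4T}.\tag{3}$$

*Step 6: compare the oracles.* Suppose there is no overflow. Then at most $u$ rounds mark anything new. Consider any other round $i$.

No query in this round presents the correct password for $e_i$. Each credential stands for a key in $P$, a subset of $H$, or nothing, and it has the same meaning in $O[H]$ and $O[H\cup\{e_i\}]$. Since $e_i$ is hidden, the credential sees no subset of $H\cup\{e_i\}$ that contains $e_i$. The two oracles therefore agree on every query of the round, and
$$v_i=V^{O[H\cup\{e_i\}]}(f_{e_i}).$$

If (2) holds, averaging it over the chosen items gives
$$\frac1R\sum_iv_i\ge\frac1R\sum_iV^{O[H]}(g_i)+\frac1{2T}-\frac uR.$$
This contradicts (3), since $u/R<1/(4T)$. Thus (2) has probability at most $2^{1-u/2}+\exp(-T/32)\le2^{2-u/2}$. ∎

### 5.2 Proof of the advice lower bound

**Theorem 10 - Lower bound:** Let $a$ and $\varepsilon$ be regular, with $a(s)=\omega(\log s)$. Suppose that either $a(s)\le s$ for all $s$, or $a(s)/s$ is nondecreasing and at least 1. There are an oracle, a constant $c>0$ and an infinite set $S$ of sizes such that, relative to the oracle:

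1. A deterministic $(a,\varepsilon)$-attack exists.
2. For every algorithm $A$, all but finitely many $s\in S$, and every $n\le s/\log^2s$, no advice of at most $c\,\Phi(s)$ bits makes $A$ a universal distinguisher for $C_n[s]$ with time $2^{c\min\{a(s),s\}}$ and advantage $2^{-c\min\{a(s),s\}}$.

**Proof:** Choose sufficiently large scales with $\sigma_{j+1}>2^{\sigma_j}$. At stage $j$, let $\sigma=\sigma_j$ and $s_j=c_0\sigma$, where $c_0$ is a large integer constant. Put $S=\{s_1,s_2,\dots\}$. For $n\le s_j/\log^2s_j$, every $n$-input target $f_e$ is computed by one Eval gate of size $O(\sigma)$. So it lies in $C_n[s_j]$.

Apply Lemma 9 to the first $j$ algorithms, on input $(1^n,1^{s_j})$, for all $n\le\sigma$ and all advice strings of at most $u/20$ bits. The probability that any of them wins is at most
$$j\sigma\cdot2^{u/20+1}\cdot2^{2-u/10}=o(1).$$
Fix $X_E$ and $w$ so that none wins and the conclusion of Lemma 8 holds.

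Next we fill the gap before the following stage. Take the powers of two $t$ with $2^{\sigma_j/2}<t<\sigma_{j+1}$ in increasing order. For each, define a *public* Test that ignores its credential. It returns $\bot$ exactly when $y$ is not the truth table of an oracle circuit of size at most $t$. This refers only to queries of length at most $t$, which are already defined. The powers of two $2\le t<\sigma_1$ are treated in the same way before stage 1.

Nothing added after stage $j$ changes a query of length at most $2^{\sigma_j}$. So the properties fixed at that stage persist. By regularity, $u=\Theta(\Phi(s_j))$ and $\theta=\Theta(\min\{a(s_j),s_j\})$. This proves (2).

For (1), let $t$ be the least power of two with $t\ge s$, and let $n\ge5\log s$. Let $y(f)$ be the truth table of $f$ with all but its first $4\log t$ inputs set to 0. The attack uses its hint as a credential. It accepts when $\mathrm{Test}(t,y(f),\alpha)\ne\bot$.

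A random function is accepted with probability at most $2^{-t}$. This follows from Lemma 6, or from counting circuits if the Test is public. If the Test is public, every $f\in C_n[s]$ is accepted.

Otherwise $t$ is a level of some stage. By Lemma 8, every $f\in C_n[s]$ has a source $K(f)$ for $y(f)$. Given $D$, Lemma 5(2) and averaging give a key that sees $K(f)$ with probability at least $2\varepsilon(t/2)\ge2\varepsilon(s)$ over $f\sim D$. Its name and password form a hint of at most $a(s)$ bits. The advantage is at least $2\varepsilon(s)-2^{-t}\ge\varepsilon(s)$. ∎

### 5.3 Construction from sampled circuits does not imply uniform learners

**Theorem 11 - Circuits as samples:** There is an oracle relative to which both of the following hold.

1. There is a deterministic polynomial-time algorithm $W$ with the following property, for large $s$, $5\log s\le n\le s$ and $k\ge1$. Given $n$-input circuits $C_1,\dots,C_k$ of size at most $s$, it outputs a distinguishing circuit $B$ that accepts a random function with probability at most $2^{-s}$. If $C_0,\dots,C_k$ are independent samples from any distribution over such circuits, then
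$$\Pr[B\text{ accepts }C_0]\ge\frac k{k+1}.$$
2. Part (2) of Theorem 10 holds with advice $cs^2$, time $2^{cs}$ and advantage $2^{-cs}$.

Conversely, relative to any oracle, (1) with $k=1$ gives a polynomial-time universal distinguisher with $O(s^2)$ bits of advice, in the range of Theorem 4.

**Proof:** Use the oracle of Theorem 10 for $a(s)=s$ and $\varepsilon=1/4$, with the access rule for short hints. This gives (2).

Define $t$ and $y(\cdot)$ as in the last proof. The algorithm $W$ evaluates each $C_i$ on the $t^4$ inputs that define $y(C_i)$, and obtains the full answer to every query made. It collects all (item, string) pairs from these queries and answers into one credential. The circuit $B$ accepts $f$ when the Test of $y(f)$ with this credential does not return $\bot$.

The bound for random functions and the case of a public Test are as before. Otherwise, Lemma 8 gives a source $K_i$ of each $y(C_i)$. Evaluating $C_i$ reveals the passwords of all its members.

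Call $i\in\{0,\dots,k\}$ *missed* if the distinguisher built from the other $k$ circuits rejects $C_i$. By Lemma 5(4), some $e_i\in K_i$ then beats every member of $K_j$, for every $j\ne i$. Two indices $i$ and $j$ cannot both be missed, because $e_i$ and $e_j$ would beat each other. By symmetry, index 0 is missed with probability at most $1/(k+1)$.

For the converse, use the best sample $C_1$ as the hint. This is an $(s,1/4)$-attack, so the first bound of Theorem 4 applies. ∎

By Markov's inequality, $B$ has advantage at least $3/4-2^{-s}$ against the distribution, except with probability $4/(k+1)$ over the samples. Thus $W$ is a constructor of the kind assumed in Theorems 7 and 9 of [2], except that its samples are circuits.

### 5.4 Consequences for learners and circuit size

**Corollary 12 - Advice for learners:**

1. Relative to any oracle, an $(a,\varepsilon)$-attack gives a $poly(s)$-time learner for $C_n[s]$ with $\Phi(s)\cdot poly(n)$ bits of advice. This holds for large $s$ and $c_1\log s\le n\le s$, where $c_1$ is a constant. If $a=O(\log s)$, no advice is needed.
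2. The time and advice lower bounds of Theorems 10 and 11 hold, with a smaller constant $c$, for learners that make at most $2^{n-1}$ membership queries.

**Proof:** For $f\in C_n[s]$, the functions $g_z$ of Theorem 1 have size at most $s'=s\cdot poly(n)$. Apply Theorem 4 at size $s'$, with $\ell=\lceil c''\log s'\rceil\le n$ inputs. Fixing the distinguisher's coins at random gives the circuit $\Delta$ required by Theorem 1, with probability $1-o(1)$. By regularity, the advice is at most $\Phi(s)\cdot poly(n)$. This proves (1).

For (2), run the learner with its time and query limits enforced. Accept if its hypothesis agrees with the target at a random point. A member of $C_n[s]$ is accepted with probability at least $0.81$. A random function is accepted with probability at most $3/4$. This is a universal distinguisher with constant advantage and polynomial overhead in time. ∎

For $\omega(\log s)\le n\le s^{o(1)}$, the two parts determine the advice of polynomial-time learners up to a factor $s^{o(1)}$.

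Taking $n=\lceil\sqrt s\rceil$ gives a statement in the parameters of [2]. Relative to the oracle of Theorem 11, any learner for $C_n[n^2]$ with time $2^{O(n)}$ and at most $2^{n-1}$ queries needs $\Omega(n^4)$ bits of advice for infinitely many $n$.

The factor $s$ that the minmax theorem adds to the *size* of a distinguisher is also necessary for relativizing proofs.

**Corollary 13 - Size of universal distinguishers:** For each integer $d\ge5$ there is an oracle such that the following holds for $5\log s\le n\le s/\log^2s$. For all large $s$, every distribution over $C_n[s]$ has a distinguishing circuit of size $O(s^d)$ with advantage $1/4$. For infinitely many $s$, every randomized circuit that is a universal distinguisher with advantage $1/s$ has size $\Omega(s^{d+1})$.

**Proof:** Apply Theorem 10 with $a(s)=s^d$ and $\varepsilon=1/4$. The attack makes $O(s^4)$ target queries and one Test query, so it has size $O(s^5+s^d)$. The description of a universal distinguishing circuit can serve as advice to a circuit evaluator, and $\Phi(s)\ge s^{d+1}$. ∎

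## 6 Appendix

### 6.1 Proof of Lemma 3

We fix coordinates until no further restriction raises the density much, and then apply the second moment method. The first step is the usual passage to a spread family, as in [12].

Choose a partial assignment $x_I$, with $I\subseteq[r]$, that maximizes $2^{-|I|}\Pr[\Gamma\mid x_I]$. Let $\delta'=\Pr[\Gamma\mid x_I]$. Then $1\ge\delta'\ge2^{|I|}\delta$, so $|I|<r$. By maximality, for every $J$ disjoint from $I$ and every $x_J$,
$$\Pr[\Gamma\mid x_I,x_J]\le2^{|J|}\delta'.$$

Choose $i\notin I$. For $j\in I$, let $Y_j$ consist of $r$ copies of $x_j$. Fill the other lists with independent uniform members of $U$, and choose $f$ uniformly. Let $Z$ be the probability, given $f$ and the lists, that the tuple in the lemma lies in $\Gamma$. Then $\mathbb EZ=\delta'$.

To bound $\mathbb EZ^2$, draw two tuples independently from the lists. Let $J$ consist of $i$ and the coordinates outside $I\cup\{i\}$ where both tuples use the same list position. Given $J$, the probability that both lie in $\Gamma$ is
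$$\mathbb E_{x_J}\big[\Pr[\Gamma\mid x_I,x_J]^2\big]\le2^{|J|}\delta'^2.$$
Each coordinate outside $I\cup\{i\}$ belongs to $J$ independently with probability $1/r$. Hence
$$\mathbb EZ^2\le2(1+1/r)^r\delta'^2\le6\delta'^2.$$
The Paley–Zygmund inequality gives $\Pr[Z\ge\delta'/2]\ge1/24$. Some fixed choice of the lists keeps this probability over $f$. ∎

### 6.2 Proof of Lemma 5

We choose the rule at random. Parts (1), (2) and (4) will hold for every choice.

For (3), we show that for each admissible pair $(H,P)$, the items outside $H$ independently satisfy a sufficient condition for being hidden, each with probability at least $2^{-2\sigma}$. The expected number of such items is then at least $2^{\sigma-1}$. By a Chernoff bound, there are fewer than $2^{\sigma-2}$ with probability at most $\exp(-2^{\sigma-4})$. There are only $2^{poly(\sigma)}$ admissible pairs, so some rule satisfies (3) for all of them.

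**Short hints.** Let
$$q=\min\Big\{\sigma,\Big\lfloor\frac1{2\varepsilon(\sigma/2)}\Big\rfloor\Big\}\ge2,\qquad M=\sigma q,\qquad u=\min\{\sigma^2,M\lambda/4\}.$$
Since $a(\sigma)\le\sigma$, we have $u=\Theta(\Phi(\sigma))$. There are $M\le\sigma^2$ keys, each with a name of $O(\log\sigma)$ bits and a password of $\lambda$ bits. This gives (1). It also gives the length bound in (2), because $a=\omega(\log s)$.

Following Erdős [13], choose a uniformly random tournament on $E$. Give each item $e$ an independent uniformly random set $S_e$ of $\sigma$ keys. The *leader* of $K$, if it exists, is the member that beats all other members. The rule is:

- A key sees $K$ unless $K$ has a leader $e$ and the key is outside $S_e$.
- A set $G$ sees $K$ unless some member of $K$ beats every member of $G$.

Every $K$ is seen by at least a $1/q\ge2\varepsilon(t/2)$ fraction of the keys, for every level $t$. This proves (2) and (4).

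An admissible pair has $|H|\le\sigma$ and $|P|\le M/4$. An item $e\notin H$ is hidden if it beats all of $H$ and $S_e\cap P=\emptyset$. The first event has probability at least $2^{-\sigma}$. The second is independent of it and has probability
$$\prod_{i=0}^{\sigma-1}\Big(1-\frac{|P|}{M-i}\Big)\ge2^{-\sigma}.$$
These events are independent for different items outside $H$, as required.

**Long hints.** Let $u=\sigma\lambda/3=\Theta(\Phi(\sigma))$. For each level $t$, create $4t$ keys with names of $O(\log t)$ bits and passwords of $\lambda_t=\lfloor a(t/2)/2\rfloor$ bits. The assumption on $a$ gives $\lambda_t\ge t/4$ and $\lambda_t\ge(t/\sigma)\lambda$. So at most $32t\le t^2$ keys have passwords of at most $t$ bits, which proves (1).

Each item independently *excludes* a uniformly random set of $\sigma$ keys at each level. A key sees $K$ if no member of $K$ excludes it. Sets of items see nothing. A $t$-small set excludes at most $2t$ of the $4t$ keys at level $t$. Since $2\varepsilon\le1/2$, this proves (2).

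Suppose $P$ has $j_t$ keys at level $t$ and total password length at most $u$. Then $\sum_tj_t\,t/\sigma\le\sigma/3$, and in particular each $j_t\le\sigma/2$. An item outside $H$ is hidden if it excludes all of $P$. Since $8x\le8^x$ for $x\ge1$, this has probability at least
$$\prod_t\Big(\frac{\sigma}{8t}\Big)^{j_t}\ge2^{-3\sum_tj_tt/\sigma}\ge2^{-\sigma},$$
independently for different items. ∎
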